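# Fair k-Set Selection on Unions of Laminar Families: A Square-Root Threshold under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-set selection asks for $k$ sets of a set system that cover no element too often. Li, Xu and Zhang gave logarithmic approximations for this problem and showed that it is easy on a laminar family. We determine how far the laminar result extends.

Suppose that the sets have unit weight and are given as a union of $\ell$ laminar families. We give a deterministic algorithm whose ratio is the integer nearest to $\sqrt\ell$ and whose additive error is at most $\lceil \ell/2\rceil-1$. Under the Unique Games Conjecture, improving either bound is NP-hard for every fixed $\ell\ge3$. In fact, the algorithm is then best possible for every value of the optimum. With no conjecture, every ratio below $\sqrt{\ell/2}-1/2$ is NP-hard.

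Both assumptions on the input matter. If the $\ell$ families are not given, the optimum can still be estimated within the same ratio. However, finding a solution within a ratio below $\lfloor \ell/2\rfloor$ is NP-hard under the 2-to-1 conjecture with perfect completeness. With weights, two families are NP-hard to approximate below $3/2$. For $\ell$ given families, the weighted ratio $(\sqrt2+o(1))\sqrt\ell$ is achievable, and $(\sqrt5/2-o(1))\sqrt\ell$ is a lower bound under the Unique Games Conjecture.

## 1 Introduction

An instance of fair $k$-set selection (FKSS) consists of a set system and a demand $k$. We must choose $k$ sets. The *disagreement* of an element is the total weight of the chosen sets that contain it, and the largest disagreement is to be minimized.

Li, Xu and Zhang [LXZ25] give an $O(\log n/\log\log n)$-approximation for $n$ elements. They also give an $O(\log\Delta)$-approximation when the incidence graph has maximum degree $\Delta$, and an exact algorithm for laminar families. All three results hold with weights.

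A laminar family describes a single hierarchy, but candidates often come from several. For example, an advertisement may target a node of a geographic hierarchy, of an age hierarchy, or of a hierarchy of interests. We call an instance **$\ell$-laminar** if its sets can be split into $\ell$ laminar families. This parameter links the two structured cases of [LXZ25]. A laminar instance has $\ell=1$, and greedy coloring shows that an instance of maximum degree $\Delta$ is $\Delta^2$-laminar.

Treating the families separately loses a factor $\ell$, while the bound $O(\log\Delta)$ suggests that $O(\log\ell)$ might be possible. We show that the answer is $\sqrt\ell$.

### 1.1 Our Contributions

For integers $\ell,T\ge1$ and real $y>0$, define

$$
h(\ell,T)=\min\{h\in\mathbb Z_{\ge1}: h(h+T)\ge \ell T\ \text{ or }\ 2h\ge\ell\},
$$

$$
\Phi(\ell,T)=T+h(\ell,T)-1,\qquad \rho(y)=\min\{t\in\mathbb Z_{\ge1}:t(t+1)\ge y\}.
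$$

For integral $\ell$, the number $\rho(\ell)$ is the integer nearest to $\sqrt\ell$.

**Main Result 1 (Theorems 1, 2, 3).** *For unit weights and a given decomposition into $\ell$ laminar families, a solution of value at most $\Phi(\ell,\mathrm{OPT})$ can be found in polynomial time. Under the Unique Games Conjecture (UGC), for all fixed $\ell\ge3$ and $T\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge\Phi(\ell,T)$. Unconditionally, every ratio below $\rho(\ell/2)$ is NP-hard.*

Under UGC, the best ratio is therefore exactly $\rho(\ell)$. It equals $1$ for $\ell\le2$, $2$ for $3\le\ell\le6$, $3$ for $7\le\ell\le12$, and so on. The best additive error is exactly $\lceil\ell/2\rceil-1$. The lower bounds on the ratio hold even when each family consists of disjoint sets. The unconditional bound already rules out replacing $\Delta$ by $\ell$ in the $O(\log\Delta)$ guarantee, unless P = NP.

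**Main Result 2 (Theorem 4).** *Suppose that a unit-weight instance is promised to be $\ell$-laminar, but no decomposition is given. In polynomial time, one can estimate its optimum within $\rho(\ell)$ and find an $\ell$-approximate solution. Under the 2-to-1 conjecture with perfect completeness, for fixed $\ell\ge4$, finding a solution within a ratio below $\lfloor\ell/2\rfloor$ is NP-hard.*

Under that conjecture, the linear program certifies that a good solution exists, yet rounding it is intractable without the decomposition.

**Main Result 3 (Theorem 5).** *With weights and a given decomposition, there is a $(\sqrt{2\ell}+O(\ell^{1/4}))$-approximation. For $\ell=2$, every ratio below $3/2$ is NP-hard. Under UGC, for fixed $\ell\ge8$, every ratio below $\lfloor\sqrt{5\ell}/2\rfloor-1$ is NP-hard. Both lower bounds use only the weights $1$ and $2$.*

Weights cost nothing in the guarantees of [LXZ25]. Here they make the case $\ell=2$ intractable and, under UGC, raise the leading constant.

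### 1.2 Other Related Works

FKSS is a special case of the min-max selecting items problem. That problem has no constant approximation unless P = NP [KKZ13], and Doerr [Doe13] gave an $O(\log n/\log\log n)$-approximation with a matching integrality gap. Exactness for two families with unit weights also follows from the classical total unimodularity of a union of two laminar families [Edm70]. We know of no earlier bounds of order $\sqrt\ell$ for FKSS.

The closest combinatorial work concerns vertex covers. Lovász [Lov75] bounded the integrality gap in partite hypergraphs. Aharoni, Holzman and Krivelevich [AHK96] extended this to strongly $\ell$-colorable $r$-uniform hypergraphs. Rounding with correlated thresholds comes from these papers. For $r=T+h$, our condition $h(h+T)\ge\ell T$ reads $h\ge \ell r/(\ell+r)$, which corresponds to the leading term of a bound in [AHK96]. We do not claim the underlying fact about covers as new, although we prove what we need from scratch.

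Kumar, Manokaran, Tulsiani and Vishnoi [KMTV11] turn LP gaps for strict constraints into Unique Games hardness. Guruswami, Sachdeva and Saket [GSS15] do so for partite vertex cover while preserving the partition. Lemma 4 adapts their method to nested weighted sets and to $d$-to-1 games. The reduction in Section 5 follows the approach to coloring in [DMR09, GS20]. Feige and Jozeph [FJ15] study separations between estimation and approximation in general.

### 1.3 Roadmap

Section 2 fixes notation and hypotheses. Section 3 presents the algorithm, and Section 4 proves the matching hardness. Section 5 treats hidden decompositions. Weights are equal to $1$ in Theorems 1–4, and Section 6 treats general weights.

## 2 Preliminaries

As in [LXZ25], $L$ denotes the elements and $R$ the sets. Sets may repeat, and a set $v$ has weight $w_v\ge0$. A solution is a collection $S\subseteq R$ with $|S|\ge k$. Its value is $\max_{u\in L}\mathsf{dis}_u(S)$, where $\mathsf{dis}_u(S)=\sum_{v\in S,\,v\ni u}w_v$. An empty set can be deleted while lowering $k$ by one, and we do this silently at the end of each reduction.

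A *decomposition* is a partition $R=R_1\cup\dots\cup R_\ell$ in which any two sets of one class are disjoint or nested. The instance is *$\ell$-partite* if they are always disjoint. We write $v'\prec v$ if $v'$ strictly contains $v$ or is an earlier copy of the same set.

For unit weights, the feasibility program of [LXZ25] is

$$
\sum_{v\ni u}x_v\le T\quad(u\in L),\qquad \sum_{v\in R}x_v\ge k,\qquad 0\le x\le1. \tag{Feas-LP}
$$

Let $T^*$ be the least positive integer for which it is feasible. Then $T^*\le\mathrm{OPT}$.

**Observation 1.** *The function $\Phi(\ell,T)$ is increasing in $T$. It is at most $\rho(\ell)T$, with equality for $T=1$. It is at most $T+\lceil\ell/2\rceil-1$, with equality for $T\ge\ell/2$.*

*Proof.* The first condition defining $h$ reads $h^2\ge(\ell-h)T$. For $h<\ell/2$ it becomes stronger as $T$ grows, and it fails when $T\ge\ell/2$. This gives the first and last claims.

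Put $t=\rho(\ell)$. Since $2h\ge\ell$ implies $h(h+1)\ge\ell$, we have $h(\ell,1)=t$. If $t=1$, then $\Phi(\ell,T)=T$. If $t,T\ge2$, then $h'=(t-1)T+1\ge t+1$ satisfies $h'(h'+T)\ge(t+1)tT\ge\ell T$. Hence $\Phi(\ell,T)\le T+h'-1=tT$. ∎

**Games.** A *$d$-to-1 game* is a bipartite multigraph on $\mathcal P\cup\mathcal Q$ with a rational probability distribution on its edges. Each edge $e=(p,q)$ has a map $\pi_e:\Sigma\to\Gamma$ whose fibers have size at most $d$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(p))=\sigma(q)$. The value of the game is the largest probability of the satisfied edges. Vertices carry the marginal distributions.

- **Hypothesis $H_d$.** For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
- **Hypothesis $H_d^*$.** The same holds with value exactly $1$ in the first case.

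$H_1$ is UGC, and $H_d^*$ is the $d$-to-1 conjecture with perfect completeness [Kho02]. $H_2$ is a published theorem [DKKMS18, KMS18]. Recent preprints announce proofs of $H_1$ [OAI26a], $H_2^*$ [OAI26b] and $H_4^*$ [FMW26]. Granting these, all our hardness results are unconditional. We have not checked those proofs, so we keep the hypotheses explicit.

Under $H_d$ we may assume, as in [KR08], that in the first case a $1-\delta$ measure of $\mathcal P$ has *all* its edges satisfied. To see this, start from a game with parameter $\delta_0$. Replace each $p$ by one vertex for every $D$-tuple of its edges, weighted by the probability of drawing $p$ and then these edges independently. This vertex keeps just those $D$ edges.

In the first case, at most a $D\delta_0$ measure of the new vertices has an unsatisfied edge. In the second case, fix labels on $\mathcal Q$. Two independent edges at a random $p$ can be satisfied together with probability at most $d\delta_0$, since we can label $p$ by a random preimage along one random edge. The new value is thus at most $1/D+D^2d\delta_0$. Now take $D$ large and then $\delta_0$ small.

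## 3 Rounding on $\ell$ Laminar Families

**Theorem 1.** *Given a unit-weight instance and a decomposition into $\ell$ laminar families, one can find a solution of value at most $\Phi(\ell,T^*)$ in deterministic polynomial time. This value is at most $\min\{\rho(\ell)\,\mathrm{OPT},\ \mathrm{OPT}+\lceil\ell/2\rceil-1\}$.*

**Algorithmic Intuition.** Along a chain of nested sets, we lay the fractional values end to end and select a set whenever a shifted integer grid hits its interval. A small shift makes a family cheap to enter. We correlate the shifts so that few families are cheap at the same time.

**Algorithm 1.**

1. Let $T=T^*$, let $x$ solve (Feas-LP), and let $h=h(\ell,T)$.
2. For $v\in R_j$, put $c_v=\sum_{v'\in R_j,\,v'\prec v}x_{v'}$ and $I_v=[c_v,c_v+x_v)$.
3. Draw $s$ uniformly from $[0,1]$.
   - If $2h\ge\ell$, put $\theta_j=s$ for odd $j$ and $\theta_j=1-s$ for even $j$.
   - Otherwise, choose a uniformly random window of $h$ cyclically consecutive indices in $[\ell]$. Put $\theta_j=\frac h\ell(1-s)$ inside the window and $\theta_j=\frac h\ell(1-s)+s$ outside it.
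4. Select $v\in R_j$ if $I_v$ contains one of $\theta_j,\theta_j+1,\theta_j+2,\dots$

**Lemma 1.** *Each set $v$ is selected with probability $x_v$.*

*Proof.* Since $x_v\le1$, it suffices to show that each $\theta_j$ is uniform on $[0,1]$. This is clear when $2h\ge\ell$. Otherwise, $\theta_j$ is uniform on $[0,h/\ell]$ with probability $h/\ell$, and uniform on $[h/\ell,1]$ with the remaining probability. ∎

**Lemma 2.** *In every outcome, every element has disagreement at most $T+h-1$.*

*Proof.* Fix an element $u$. The intervals of the sets of $R_j$ that contain $u$ tile some interval $[0,m_j)$, and $\sum_jm_j\le T$. If $n_j\ge1$ of these sets are selected, then $m_j>\theta_j+n_j-1$. Charge $\theta_j$ to one of the $n_j$ sets and $1$ to each of the others. The total charge is strictly less than $T$.

Suppose that at least $T+h$ selected sets contain $u$. If $2h\ge\ell$, the total charge is at least
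$$T+h-\sum_j(1-\theta_j)\ge T+h-\lceil\ell/2\rceil\ge T.$$
Otherwise, every charge is at least $\frac h\ell(1-s)$, and all but at most $h$ charges are at least $\frac h\ell(1-s)+s$. The total is then at least
$$(1-s)\frac{h(h+T)}{\ell}+sT\ge T.$$
Both cases are contradictions. ∎

**Wrapping Up.**

*Proof of Theorem 1.* By Lemma 1, some outcome selects at least $k$ sets. For each window, the selection is a piecewise constant function of $s$ with $O(|R|)$ breakpoints, so we can list all outcomes. Lemma 2 and Observation 1 give the bounds. ∎

## 4 Matching Hardness

In both theorems of this section, the decomposition is part of the input.

**Theorem 2.** *Assume UGC, and fix $\ell\ge3$ and $T\ge1$. On unit-weight $\ell$-laminar instances, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge\Phi(\ell,T)$. For $T=1$, the instances can be taken $\ell$-partite.*

**Theorem 3.** *Fix $\ell\ge5$. On unit-weight $\ell$-partite instances, it is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge\rho(\ell/2)$.*

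We first reduce hardness to the construction of a finite example, and then construct the examples.

### 4.1 Decoding

Let $f=\sum_Jf_J$ be the Efron–Stein decomposition of a $[0,1]$-valued function on a finite product space. Put
$$\mathrm{Inf}_b^{\le K}(f)=\sum_{J\ni b,\ |J|\le K}\|f_J\|_2^2.$$
This quantity is convex in $f$ and at most $1$, and its sum over $b$ is at most $K$.

A distribution on a product is *connected* if any two points of its support are joined, within the support, by changing one coordinate at a time. We use Mossel's theorem in its usual low-degree form.

**Fact 1** ([Mos10, Theorem 1.14], with the connectivity and smoothing lemmas of that paper). *Let $\mathcal D$ be a connected distribution on a finite product $X_1\times\dots\times X_r$, and let $\varepsilon>0$. There are $\tau>0$ and $K$ such that, for every $N$, the following holds. If the functions $g_i:X_i^N\to[0,1]$ satisfy $\mathbb E g_i\ge\varepsilon$ and $\mathrm{Inf}_b^{\le K}(g_i)\le\tau$ for all $i$ and $b$, then $\mathbb E_{\mathcal D^N}\prod_ig_i>0$.*

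Let $(\Omega_i,\mu_i)$, $i\in[r]$, be finite probability spaces. Let $\mathcal D$ be a distribution on $\prod_i\Omega_i^d$ whose $i$-th marginal is the product measure $\mu_i^d$. For every edge $e$ of a $d$-to-1 game, fix an injection $\iota_e:\Sigma\to\Gamma\times[d]$ with first component $\pi_e$.

Consider edges $e_i=(p_i,q)$ at a common vertex $q$ and points $z_i\in\Omega_i^\Sigma$. We call $(e_i,z_i)_{i\le r}$ *$\mathcal D$-compatible* if there are $y_i\in(\Omega_i^d)^\Gamma$ such that

$$
z_i=y_i\circ\iota_{e_i}\ \text{ for all } i,\qquad (y_1(b),\dots,y_r(b))\in\operatorname{supp}\mathcal D\ \text{ for all } b\in\Gamma.
$$

For such a tuple,

$$
\text{if $\sigma$ satisfies $e_i$, then $z_i(\sigma(p_i))$ is an entry of the $d$-tuple $y_i(\sigma(q))$.} \tag{1}
$$

**Lemma 3.** *Let $\mathcal D$ be connected and $\varepsilon>0$. There is $\delta>0$, independent of the alphabets, with the following property. Take any $d$-to-1 game of value at most $\delta$ and any sets $F_{p,i}\subseteq\Omega_i^\Sigma$. Then, for all $q$ outside a set of measure at most $\varepsilon$, if*
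$$\mathbb E_{e=(p,q)\mid q}\ \mu_i^\Sigma(F_{p,i})\ge\varepsilon\quad\text{for every } i,$$
*then some $\mathcal D$-compatible tuple at $q$ has $z_i\in F_{p_i,i}$ for every $i$.*

*Proof.* Take $\tau$ and $K$ from Fact 1. For $e=(p,q)$, let $f_{e,i}(y)$ be the indicator of $y\circ\iota_e\in F_{p,i}$. Put $g_{q,i}=\mathbb E_{e\mid q}f_{e,i}$.

If the implication fails at $q$, then $\mathbb E g_{q,i}\ge\varepsilon$ for all $i$, while $\mathbb E\prod_ig_{q,i}=0$. Hence $\mathrm{Inf}^{\le K}_b(g_{q,i})>\tau$ for some $i$ and $b$. Label $q$ by this $b$.

By convexity, a measure at least $\tau/2$ of the edges at $q$ has $\mathrm{Inf}^{\le K}_b(f_{e,i})\ge\tau/2$. Grouping Efron–Stein components by their images under $\pi_e$ gives
$$\mathrm{Inf}^{\le K}_b(f_{e,i})\le\sum_{a\in\pi_e^{-1}(b)}\mathrm{Inf}_a^{\le dK}(\mathbf 1_{F_{p,i}}).$$
For each of these edges, some $a\in\pi_e^{-1}(b)$ therefore contributes at least $\tau/(2d)$.

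Each $p$ has at most $2rd^2K/\tau$ labels that reach this bound for some $i$. Give $p$ a random one of them, if there is any. If the implication fails on a set of measure greater than $\varepsilon$, this labeling has expected value greater than $\delta:=\varepsilon\tau^2/(4rd^2K)$. ∎

### 4.2 From Templates to Hard Instances

A *template* is a finite weighted set system whose sets are partitioned into *blocks*. Each block $a$ is a chain under inclusion, and has a color in $[\ell]$ and a real multiplicity $n_a>0$. Sets from different blocks of the same color are disjoint. The *profit* of a selection $S$ is $\sum_an_a|S\cap a|$. The blocks *of an element* $u$ are those with a set containing $u$, so they have distinct colors.

A *$d$-local solution with bound $T$* consists of the following.

- For each block $a$, a rational distribution $\mu_a$ on the subsets of $a$.
- For each element $u$ with blocks $a_1,\dots,a_r$, a distribution $\mathcal D_u$ on $r$-tuples of $d$-tuples, with marginals $\mu_{a_i}^d$. In every outcome, taking any one entry from each $d$-tuple must give $u$ disagreement at most $T$.

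Its value is $Y=\sum_an_a\,\mathbb E_{\omega\sim\mu_a}|\omega|$.

**Lemma 4.** *Assume $H_d$. Suppose that a template has a $d$-local solution with bound $T$ and value $Y$. Suppose also that every selection whose disagreements are all below $\Lambda$ has profit at most $Y'<Y$. Then it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge\Lambda$ on $\ell$-laminar instances with a given decomposition. The instances use only the template's weights, and they are $\ell$-partite if each block is a single set.*

*Proof.* Perturb the multiplicities to rationals. Then replace each entry of each $d$-tuple by $\emptyset$, independently with a small rational probability, and update $\mu_a$ accordingly. Both steps can preserve $Y>Y'$. The support of $\mathcal D_u$ is now closed under emptying a $d$-tuple, so $\mathcal D_u$ is connected. Put $\Omega_a=\operatorname{supp}\mu_a$ and $\gamma=(Y-Y')/4$.

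*Construction.* Take a game with a sufficiently small constant $\delta$. Consider all triples $(a,p,z)$ with $z\in\Omega_a^\Sigma$. Let $W$ be the sum of $|a|$ over these triples, and let $M=\lceil W/\gamma\rceil$. For each triple, create
$$\lceil M\,n_a\Pr[p]\,\mu_a^\Sigma(z)\rceil$$
copies of the block $a$.

Now take a template element $u$ with blocks $a_1,\dots,a_r$, a $\mathcal D_u$-compatible tuple $(e_i,z_i)$, and one copy of $(a_i,p_i,z_i)$ for each $i$. For every such choice, create one new element. In each chosen copy, it belongs to the sets whose originals contain $u$. The demand is $k=\lceil M(Y-\gamma)\rceil$.

Every copy is a chain, and every new element meets at most one copy of each color. The colors thus form a decomposition. The size is polynomial because $r\le\ell$.

*Completeness.* Suppose that $\sigma$ satisfies all edges at a $1-\delta$ measure of the vertices $p$. For these $p$, select the subset $z(\sigma(p))$ in every copy of $(a,p,z)$. This selects at least $M(1-\delta)Y\ge M(Y-\gamma)$ sets, and hence at least $k$. By (1), all disagreements are at most $T$.

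*Soundness.* Suppose that the game has value at most $\delta$, and let $S$ have all disagreements below $\Lambda$. For each triple, fix a copy in which $S$ selects the most sets, and let $\omega(a,p,z)\subseteq a$ be the selection there. Let $\nu_{q,a}$ be the law of $\omega(a,p,z)$ when $(p,q)$ is a random edge at $q$ and $z\sim\mu_a^\Sigma$. Then

$$
|S|\le W+M\,\mathbb E_q\sum_an_a\,\mathbb E_{\omega\sim\nu_{q,a}}|\omega|. \tag{2}
$$

Fix a small $\varepsilon\le\min_a2^{-|a|}$. Let $\omega_{q,a}$ be a largest subset of $a$ that has probability at least $\varepsilon$ under $\nu_{q,a}$. Then
$$\mathbb E_{\nu_{q,a}}|\omega|\le|\omega_{q,a}|+\varepsilon|a|2^{|a|}.$$

Apply Lemma 3 for every template element $u$ and every tuple of subsets $\omega_i\subseteq a_i$, using $F_{p,i}=\{z:\omega(a_i,p,z)=\omega_i\}$. The number of applications depends only on the template. So all but an $O(\varepsilon)$ measure of the vertices $q$ have the following property: for every $u$, some new element has the same disagreement as $u$ has under $\bigcup_a\omega_{q,a}$.

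For these $q$, the template selection $\bigcup_a\omega_{q,a}$ has all disagreements below $\Lambda$. Its profit is therefore at most $Y'$. For small $\varepsilon$, inequality (2) gives
$$|S|\le W+M(Y'+O(\varepsilon))\le M(Y'+2\gamma)<k.\qquad∎$$

### 4.3 A Tight Template

Fix integers $2\le r\le\ell$, and put
$$\zeta=\frac r{\ell+r},\qquad \kappa=\frac r\ell=\frac{\zeta}{1-\zeta}\le1.$$
Define a continuous, strictly decreasing function $\psi$ on $[0,1]$ by
$$\psi(\zeta(1-s))=(1-\zeta)s^\kappa,\qquad \psi(\zeta+(1-\zeta)s)=-\zeta s^\kappa\qquad(0\le s\le1).$$
It is concave on $[0,\zeta]$ and convex on $[\zeta,1]$. Moreover, $\psi(0)=1-\zeta$, $\psi(1)=-\zeta$ and $\int_0^1\psi=0$.

**Lemma 5.** *Let $T>r\zeta$. If $0\le\theta_1\le\dots\le\theta_\ell\le1$ and $\theta_1+\dots+\theta_r\ge T$, then $\sum_{j=1}^\ell\psi(\theta_j)\le-(T-r\zeta)$.*

*Proof.* Since $\theta_r\ge T/r>\zeta$, we can write $\theta_r=\zeta+(1-\zeta)s$ with $0<s\le1$. Let $\theta'=\zeta(1-s)$. Then $\theta_r-\theta'=s$ and $\psi(\theta')-\psi(\theta_r)=s^\kappa$. The line through these two points of the graph thus has slope $-s^{\kappa-1}$.

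The derivative of $\psi$ at $\theta'$ is $-(1-\zeta)\kappa s^{\kappa-1}/\zeta=-s^{\kappa-1}$, so the line is tangent there. By concavity, it lies above $\psi$ on $[0,\zeta]$. It lies weakly above $\psi$ at both ends of $[\zeta,\theta_r]$, so by convexity it does so on that whole interval. Hence
$$\psi(\theta_j)\le\psi(\theta_r)+s^{\kappa-1}(\theta_r-\theta_j)\qquad(j\le r).$$
For $j>r$ we have $\psi(\theta_j)\le\psi(\theta_r)$. Summing over $j$ gives

$$
\sum_j\psi(\theta_j)\le-\ell\zeta s^\kappa+s^{\kappa-1}\bigl(r\zeta+r(1-\zeta)s-T\bigr)=-s^{\kappa-1}(T-r\zeta),
$$

because $r(1-\zeta)=\ell\zeta$. Finally, $s^{\kappa-1}\ge1$. ∎

**Lemma 6.** *Assume UGC. Let $T<r\le\ell$ be positive integers with $r(r-T)<\ell T$. On unit-weight $\ell$-partite instances, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge r$.*

*Proof.* The assumed inequality says that $T>r\zeta$. Fix an integer $N>\ell/(T-r\zeta)$.

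For each color and each *level* $\theta\in\{1/N,2/N,\dots,1\}$, create a block with one unit-weight set. Its multiplicity is $\psi(\theta)-\psi(\theta+1/N)$ if $\theta<1$, and $\ell$ if $\theta=1$. Within one color, the levels from $\theta$ upward have total multiplicity
$$\ell+\zeta+\psi(\theta)\in[\ell,\ell+1].$$
For every $r$ sets of distinct colors whose levels sum to at most $T$, create an element that belongs to exactly these sets.

For the 1-local solution, select a set of level $\theta$ with probability $\theta$. To couple the sets of an element, lay intervals of the corresponding lengths end to end in $[0,T)$. Select those hit by a uniformly shifted copy of $\mathbb Z$. At most $T$ are selected. The value is

$$
Y=\frac\ell N\sum_\theta\bigl(\ell+\zeta+\psi(\theta)\bigr)\ge\max\Bigl\{\ell^2,\ \ell(\ell+\zeta)-\frac\ell N\Bigr\}.
$$

Here we used that $\psi$ is monotone, has integral $0$, and has total variation $1$.

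Now consider a selection with all disagreements below $r$. If it misses a color, its profit is at most $(\ell-1)(\ell+1)<Y$. Otherwise, let $\theta_j$ be the lowest selected level of color $j$. The $r$ smallest of these levels sum to more than $T$, since otherwise the corresponding sets share an element. By Lemma 5, the profit is at most
$$\ell(\ell+\zeta)-(T-r\zeta)<Y.$$
Lemma 4 with $d=1$ and $\Lambda=r$ completes the proof. ∎

**Wrapping Up.**

*Proof of Theorem 2.* Put $g=h(\ell,T)-1$. Since $\ell\ge3$, we have $g\ge1$. By minimality of $h$, both $g(g+T)<\ell T$ and $2g<\ell$ hold. If $T+g\le\ell$, apply Lemma 6 with $r=T+g=\Phi(\ell,T)$. This case includes $T=1$.

Otherwise, put $T_0=\ell-g$ and $c=T-T_0>0$. Since $g<T_0$, Lemma 6 applies with $T_0$ and $r=\ell$. In the resulting instance, add $c$ copies of each singleton $\{u\}$ to $R_1$, and raise the demand by $c|L|$. The class $R_1$ stays laminar, and an old solution of value at most $T_0$ extends to one of value at most $T$.

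Conversely, take a new solution of value at most $\ell+c-1$. If a new singleton $\{u\}$ is missing, add it. If this violates the bound at $u$, some selected old set contains $u$, and we remove that set. The number of selected sets never decreases. Eventually all new singletons are selected, and the old sets form an old solution of value at most $\ell-1$.

Thus an old optimum of at least $\ell$ gives a new optimum of at least $\ell+c=T+g$. ∎

*Proof of Theorem 3.* Let $r=\rho(\ell/2)$, so that $2r(r-1)<\ell$. The template has one unit-weight set of each color, with multiplicity $1$, and one element for every $r$ of these sets. A selection with all disagreements below $r$ has profit at most $r-1$.

Let $\mu_a$ select its set with probability $1/(2r)$. A pair drawn from $\mu_a^2$ has a nonempty entry with probability at most $1/r$. We can therefore couple $r$ such pairs so that at most one has a nonempty entry. This is a 2-local solution with bound $1$ and value $\ell/(2r)>r-1$. Apply Lemma 4 and the theorem $H_2$. ∎

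## 5 Hidden Decompositions

**Theorem 4.** *Consider unit-weight instances that are promised to be $\ell$-laminar, where $\ell$ is known but no decomposition is given.*

1. *In polynomial time, one can compute a number in $[\mathrm{OPT},\rho(\ell)\mathrm{OPT}]$ and a solution of value at most $\ell\cdot\mathrm{OPT}$.*
2. *Assume $H_d^*$ for some $d\ge2$, and fix $\ell\ge2d$. It is NP-hard to find a solution of value less than $\lfloor\ell/d\rfloor$, even if the instance is promised to be $\ell$-partite with $\mathrm{OPT}=1$.*

*Proof of Part 1.* The number $\Phi(\ell,T^*)$ can be computed without a decomposition. It lies in the required range by Theorem 1.

To find a solution, put $c_v=\sum_{v'\prec v}x_{v'}$, now summing over all of $R$. Draw a single uniform $\theta\in[0,1)$, and select $v$ if $[c_v,c_v+x_v)$ meets $\theta+\mathbb Z$. Each $v$ is selected with probability $x_v$.

The intervals of the sets containing an element $u$ lie in $[0,T^*)$. If $v'\prec v$, then $c_v\ge c_{v'}+x_{v'}$, so the intervals along a chain are disjoint. Each hidden class thus contributes at most $T^*$ to $u$. Listing the $O(|R|)$ outcomes yields a solution. ∎

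*Proof of Part 2.* Let $r=\lfloor\ell/d\rfloor$, and let $\mu$ be uniform on $\Omega=[\ell]$. We define $\mathcal D$ on $(\Omega^d)^r$ as follows. Draw $r$ independent uniform $d$-tuples and keep only the pattern of equalities within each tuple. Then assign distinct colors to all the resulting classes, of which there are at most $dr\le\ell$, uniformly at random.

Each marginal is $\mu^d$. The support consists of all $r$-tuples of $d$-tuples that use pairwise disjoint sets of colors. It is connected: first make each $d$-tuple constant using one of its own colors, and then permute the colors using a spare one, which exists because $\ell>r$.

Given a $d$-to-1 game, put $W=|\mathcal P|\ell^{|\Sigma|}$, $M=2\ell rW$ and $k=M/\ell$. For each $p$ and $z\in\Omega^\Sigma$, create $\lceil M\Pr[p]\ell^{-|\Sigma|}\rceil$ sets of *type* $(p,z)$. For every $\mathcal D$-compatible tuple $(e_i,z_i)$ and every choice of $r$ distinct sets of types $(p_i,z_i)$, create an element that belongs to exactly these sets.

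Suppose that $\sigma$ satisfies all edges. Color each set of type $(p,z)$ by $z(\sigma(p))$. By (1), the sets containing an element have distinct colors, so the instance is $\ell$-partite. Its largest color class has at least $k$ sets and is a solution of value at most $1$.

Suppose instead that the game has sufficiently small value, and let $|S|\ge k$. Let $F_p$ consist of those $z$ for which $S$ has at least $r$ sets of type $(p,z)$. Then
$$|S|\le M\,\mathbb E_p\mu^\Sigma(F_p)+rW,$$
so $\mathbb E_p\mu^\Sigma(F_p)\ge1/(2\ell)$. The vertices $q$ with $\mathbb E_{e\mid q}\mu^\Sigma(F_p)\ge1/(4\ell)$ consequently have measure at least $1/(4\ell)$.

Lemma 3 with $\varepsilon=1/(5\ell)$ gives a compatible tuple with $z_i\in F_{p_i}$ for all $i$. We can choose $r$ distinct members of $S$ of these types, and they share an element. Thus every solution has value at least $r$.

We can therefore decide the game by running a search algorithm for its allotted time and checking its output. ∎

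The instances in the second case need not satisfy the promise. This is why Part 2 is consistent with the estimate in Part 1.

## 6 Extensions to Weights

**Theorem 5.** *Consider weighted $\ell$-laminar instances with a given decomposition.*

1. *There is a deterministic polynomial-time $(\sqrt{2\ell}+O(\ell^{1/4}))$-approximation.*
2. *For $\ell=2$, weights in $\{1,2\}$ and $\Delta=3$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}\ge3$.*
3. *Assume UGC, fix $\ell\ge8$, and let $r=\lfloor\sqrt{5\ell}/2\rfloor$. With weights in $\{1,2\}$, it is NP-hard to distinguish $\mathrm{OPT}\le2$ from $\mathrm{OPT}\ge2r-2$.*

### 6.1 Rounding Algorithm

**Algorithmic Intuition.** We give each chain a random capacity that is an affine function of its fractional load. Usually a few families receive a large constant term. Occasionally all families receive a large slope instead. Markov's inequality shows that every set fits often enough.

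*Proof of Part 1.* Find the least $T$ for which some $x\in[0,1]^R$ satisfies
$$\sum_vx_v\ge k,\qquad\sum_{v\ni u}w_vx_v\le T\ \ (u\in L),\qquad x_v=0\ \text{ whenever } w_v>T.$$
This takes one LP for each weight cutoff, and $T\le\mathrm{OPT}$. The case $T=0$ is trivial, so scale to $T=1$.

Discard the sets with $x_v=0$. Select all sets with $w_v=0$ or $x_v\ge1/2$, which adds at most $2$ to any disagreement. From now on we consider only the remaining sets. Put
$$g=\lceil\sqrt{\ell/2}\rceil,\qquad J=\lceil\ell^{1/4}\rceil+1,\qquad\beta=(1-1/J)\,g/\ell.$$

Split the sample space $[0,1)$ into $\ell+1$ intervals.

- On one interval of length $1/J$, put $\alpha=2J+2+1/\beta$ and $b_j=0$ for all $j$.
- The other $\ell$ intervals have equal length and correspond to the windows of $g$ cyclically consecutive classes. There, put $\alpha=2J+2$, with $b_j=2$ inside the window and $b_j=0$ outside it.

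Thus $\Pr[b_j=2]=\beta$ for every $j$.

Process each class in an order consistent with $\prec$. For $v\in R_j$, let $Z$ be the weight of the selected sets $v'\prec v$ of $R_j$. Put $c=\mathbb EZ$ and $c'=c+w_vx_v$. Call an outcome *available* if
$$Z+w_v\le b_j+\alpha c'.$$
We claim that the available outcomes have measure at least $x_v$. Let $y=c'/w_v=c/w_v+x_v$, and apply Markov's inequality in each of three cases.

- If $y\le\beta$, all outcomes with $b_j=2$ and $Z\le w_v$ are available. They have measure at least $\beta-c/w_v\ge x_v$.
- If $y\ge1/(2J)$, then $\alpha c'\ge w_v+2c$ always holds. The outcomes with $Z\le2c$ are available, and have measure at least $1/2>x_v$.
- If $\beta<y<1/(2J)$, then $\alpha c'\ge w_v+2Jc$ on the first interval. The available outcomes have measure at least $1/J-1/(2J)>y\ge x_v$.

Select $v$ on the leftmost available outcomes of total measure $x_v$. Each set creates at most one new breakpoint, and all breakpoints share a denominator of polynomial bit length. So we can list all outcomes in polynomial time, and one of them selects at least $k$ sets in total.

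Fix an element $u$, and let $m_j=\sum_{v\in R_j,\,v\ni u}w_vx_v$. Availability for the last selected set of $R_j$ containing $u$ shows that class $j$ contributes at most $b_j+\alpha m_j$. Since $\sum_jm_j\le1$, the disagreement is at most
$$2+(2J+2)+\max\{2g,1/\beta\}=\sqrt{2\ell}+O(\ell^{1/4}).\qquad∎$$

### 6.2 Lower Bounds

*Proof of Part 2.* We reduce from independent set in graphs of maximum degree $3$ [GJ77]. Each vertex $a$ gives a set $V_a$ of weight $2$. Each edge $e=ab$ gives sets $A_e,B_e,C_e,D_e$ of weights $2,1,2,1$. It also gives four elements, which belong respectively to
$$\{V_a,A_e\},\qquad\{A_e,B_e\},\qquad\{B_e,C_e,D_e\},\qquad\{D_e,V_b\}.$$
The sets $V_a,B_e,C_e$ form a laminar family, with $C_e\subset B_e$. The sets $A_e,D_e$ are pairwise disjoint.

A selection has value at most $2$ exactly when it is independent in the graph obtained by replacing each edge by the path $V_aA_eB_eC_eD_eV_b$. Subdividing an edge twice raises the independence number by exactly one. Hence the original graph, with $m$ edges, has an independent set of size $p$ if and only if demand $p+2m$ can be met with value at most $2$. ∎

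*Proof of Part 3.* For each color, the template has two blocks of multiplicity $1$. One is a single set $X$ of weight $2$. The other is a chain $B\supset C$ with weights $1$ and $2$.

Within a color, an element may occupy one of three *positions*:

- in $X$ only, which has size $2$;
- in $B$ only, which has size $1$;
- in both $B$ and $C$, which has size $2$.

Create an element for every nonempty choice of positions in distinct colors with total size at most $2r-1$.

In the 1-local solution, $X$ is selected with probability $1/r$. The chain selects $\{B\}$ with probability $1/r$, $\{C\}$ with probability $1/(2r)$, and nothing otherwise. The value is $Y=5\ell/(2r)\ge2r$.

We now construct the coupling for an element $u$, using a uniform point of $[0,1)$. Give the weight-2 sets containing $u$ disjoint intervals whose lengths are their probabilities. Let $\lambda$ be the total length, and let $t$ be the number of weight-1 sets containing $u$. Each position has expected disagreement equal to its size divided by $r$. Thus $2\lambda+t/r\le2-1/r$, that is,
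$$1-\lambda\ge\frac{t+1}{2r}.$$

Regard the unused part as a circle, and wrap $t$ consecutive arcs of length $1/r$ around it, one for each weight-1 set. No arc overlaps itself, and no point is covered more than twice. Select the sets whose intervals or arcs contain the random point. A set $C$ that does not contain $u$ is selected, with the appropriate conditional probability, only when its $B$ is not. The marginals are correct, and $u$ has disagreement at most $2$.

Finally, take a selection with all disagreements below $2r-2$, and suppose that it has $b_j$ sets of color $j$. If $b_j\ge1$, some position in that color receives selected weight at least $b_j$ and at least the position's size. Indeed, use the third position if $b_j=3$, the second if only $B$ is selected, and otherwise the position of a selected set of weight $2$.

If these positions had total size at least $2r-2$, some of them would have total size $2r-2$ or $2r-1$. They would define an element of disagreement at least $2r-2$, which is excluded. So all of them together define an element, and the profit satisfies $\sum_jb_j<2r-2<Y$. Apply Lemma 4 with $d=1$ and $\Lambda=2r-2$. ∎

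## 7 Conclusion

For unit weights and a given decomposition, $\Phi(\ell,T)$ describes exactly, under UGC, how the tractability of laminar FKSS degrades with the number of families. The two variants are settled only up to constant factors. Under the stated hypotheses, the best ratio for a hidden decomposition lies between $\lfloor\ell/2\rfloor$ and $\ell$. The leading constant of $\sqrt\ell$ for weights lies between $\sqrt5/2$ and $\sqrt2$. Closing these gaps remains open, as does the exact weighted ratio for two families.
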